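\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[top=1in,bottom=1in,left=1.15in,right=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tE}{\widetilde{\mathcal{E}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
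\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\unfold}{unfold}

\title{A short convergence proof for the tensor randomized average block coordinate descent method with heavy-ball momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the convergence bound of Ji, Ke and Yin for tensor randomized average block coordinate descent with adaptive heavy-ball momentum. The momentum correction is never computed. The new error has least norm in a plane, and restricting to one line in that plane gives the full acceleration factor. The resulting bound retains the actual, random gain of every step in place of its infimum. The original statement needs a convention at steps where its angle is undefined. Two exact examples show that these steps cannot simply be omitted from the infimum, and a corrected exponent is proved for that reading.
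\end{abstract}

\section{Introduction}

Let $\cA\in\mathbb{R}^{n_1\times n_2\times n_3}$ and $\cB\in\mathbb{R}^{n_1\times p\times n_3}$ be given, and consider the least squares problem
\begin{equation}\label{eq:ls}
\min_{\cX\in\mathbb{R}^{n_2\times p\times n_3}}\nF{\cB-\cA*\cX}^2
\end{equation}
under the t-product of Kilmer and Martin \cite{KM}.

For matrices, Leventhal and Lewis \cite{LL} proved the linear convergence of randomized coordinate descent. Zeng, Han, Su and Xie \cite{ZHSX} chose the parameters of Polyak's heavy-ball scheme \cite{P} by projection onto a plane, and obtained an improved convergence factor for consistent linear systems. A one-step bound with the same kind of angle factor as below was given by Guo, Xiang, Han and Xie \cite[Theorem 4.5]{GXHX} for a Douglas--Rachford method. Zeng, Cai, Han and Xie \cite[Theorem 2.4]{ZCHX} analyzed a conjugate gradient form of the matrix least squares iteration in terms of a different angle, namely the one between the two search directions.

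For problem \eqref{eq:ls}, Ji, Ke and Yin \cite{JKY} introduced the tensor randomized average block coordinate descent method with heavy-ball momentum (tRABCD-HB). Their main result \cite[Theorem 3.1]{JKY} states that, if $\bcirc(\cA)$ has full column rank, then the errors $\cE^{(k)}=\cA*(\cX_{LS}-\cX^{(k)})$ satisfy
\begin{equation}\label{eq:JKY}
\EE\nF{\cE^{(k+1)}}^2\le\bigl[(1-\Gamma_2^2)\rho\bigr]^{k+1}\nF{\cE^{(0)}}^2,
\qquad \Gamma_2^2=\inf_i\gamma_i^2 .
\end{equation}
Here $\cX_{LS}$ solves \eqref{eq:ls}, $\rho$ is the factor \eqref{eq:rho} of the method without momentum, and $\gamma_i$ is the cosine \eqref{eq:gamma}. Their proof computes the difference between the steps with and without momentum, and then identifies it as a projection by means of an inner product identity and a norm identity.

In this paper that computation is replaced by a single inequality: a minimum over a plane is at most the minimum over a line in the plane. Such comparisons are familiar for flexible conjugate gradients \cite{KL}. The closest argument is that of Lorenz and Winkler \cite[Theorem 4.3]{LW}, who analyze a Bregman--Kaczmarz method by moving from the basic step along the momentum direction. For tRABCD-HB their line in general captures only part of the gain. We apply their idea to the line that defines $\gamma_i$, which captures all of it.

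The statement \eqref{eq:JKY} requires some care, since $\gamma_i$ is random and has the form $0/0$ at some steps, always including $i=0$. We therefore prove the stronger estimate
\begin{equation}\label{eq:main}
\EE\left[\frac{\nF{\cE^{(k+1)}}^2}{\prod_{i=0}^{k}(1-\gamma_i^2)}\right]\le\rho^{k+1}\nF{\cE^{(0)}}^2,
\end{equation}
where $0/0$ is read as $0$. With this convention \eqref{eq:JKY} follows as printed, although then $\Gamma_2=0$. If the undefined terms are instead omitted from the infimum, as \cite[Remark 3.2]{JKY} suggests, then \eqref{eq:JKY} is false in general. In that case \eqref{eq:main} gives the corrected form, with one factor $1-\Gamma_2^2$ for each step at which the angle is defined.

Section~\ref{sec:base} fixes the notation and estimates a step without momentum. Section~\ref{sec:hb} proves \eqref{eq:main} and deduces \eqref{eq:JKY}, using no result of \cite{JKY}. The two counterexamples, which are not needed for the proof, are in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

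\section{Tensor randomized average block coordinate descent step}\label{sec:base}

Throughout, $\bcirc(\cA)$ has full column rank, $\sigma$ is its smallest singular value, $\ip{\cdot}{\cdot}$ is the Frobenius inner product, and $0/0:=0$. For tensors of the same size, completing the square gives
\begin{equation}\label{eq:line}
\min_{t\in\mathbb{R}}\nF{\cP-t\cQ}^2=\nF{\cP}^2-\frac{\ip{\cP}{\cQ}^2}{\nF{\cQ}^2},
\qquad\text{attained at } t=\frac{\ip{\cP}{\cQ}}{\nF{\cQ}^2}.
\end{equation}

The t-product and the transpose are defined by
\[
\unfold(\cA*\cX)=\bcirc(\cA)\unfold(\cX),\qquad \bcirc(\cA^T)=\bcirc(\cA)^T,
\]
where $\unfold$ stacks the frontal slices and $\bcirc$ forms their block circulant matrix. Thus $\cX\mapsto\cA*\cX$ is a linear map whose extreme singular values are $\sigma$ and $\|\bcirc(\cA)\|_2$, and whose adjoint is multiplication by $\cA^T$. In particular, $\nF{\cA^T*\cE}\ge\sigma\nF{\cE}$ for every $\cE$ in its range.

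Fix a partition $\{\tau_j\}_{j=1}^q$ of $\{1,\dots,n_2\}$, write $\cA_j=\cA_{:,\tau_j,:}$, and set
\begin{equation}\label{eq:rho}
\Gamma_1=\max_j\frac{\|\bcirc(\cA_j)\|_2^2}{\nF{\cA_j}^2},
\qquad
\rho=1-\frac{\sigma^2}{\Gamma_1\nF{\cA}^2}.
\end{equation}
The indices $j_0,j_1,\dots$ are drawn independently with $\mathbb{P}(j_k=j)=\nF{\cA_j}^2/\nF{\cA}^2$, and $\EE_k$ denotes expectation conditional on $j_0,\dots,j_{k-1}$.

Let $\cX^{(k)}$ be any iterate determined by $j_0,\dots,j_{k-1}$. Its residual $\cR^{(k)}=\cB-\cA*\cX^{(k)}$ differs from $\cE^{(k)}$ by the fixed tensor $\cB-\cA*\cX_{LS}$, which $\cA^T$ annihilates. Hence the tensors
\begin{equation}\label{eq:ZU}
\cZ_k=\cA_{j_k}^T*\cR^{(k)},\qquad \cU_k=\cA_{j_k}*\cZ_k
\end{equation}
satisfy
\begin{equation}\label{eq:adj}
\cZ_k=\cA_{j_k}^T*\cE^{(k)},\qquad \ip{\cE^{(k)}}{\cU_k}=\nF{\cZ_k}^2 .
\end{equation}
The step without momentum is the exact line search along $\cU_k$. Its error is
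\[
\tE^{(k+1)}=\cE^{(k)}-\frac{\nF{\cZ_k}^2}{\nF{\cU_k}^2}\,\cU_k,
\]
and it obeys the usual coordinate descent estimate (cf.\ \cite{LL} and \cite[Theorem 2.2]{JKY}).

\begin{lemma}\label{lem:base}
It holds that $\EE_k\nF{\tE^{(k+1)}}^2\le\rho\,\nF{\cE^{(k)}}^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:line}, \eqref{eq:adj} and $\nF{\cU_k}^2\le\Gamma_1\nF{\cA_{j_k}}^2\nF{\cZ_k}^2$, the expected decrease of the squared error is
\[
\EE_k\frac{\nF{\cZ_k}^4}{\nF{\cU_k}^2}
\ge\sum_{j=1}^q\frac{\nF{\cA_j}^2}{\nF{\cA}^2}\,
\frac{\nF{\cA_j^T*\cE^{(k)}}^2}{\Gamma_1\nF{\cA_j}^2}
=\frac{\nF{\cA^T*\cE^{(k)}}^2}{\Gamma_1\nF{\cA}^2}
\ge(1-\rho)\nF{\cE^{(k)}}^2. \qedhere
\]
\end{proof}

Applying the lemma to any nonzero error also shows that $\rho\ge0$.

\section{Tensor block coordinate descent with heavy-ball momentum}\label{sec:hb}

The method of \cite[Algorithm 3]{JKY} is recalled in Algorithm~\ref{alg:hb}.

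\begin{algorithm}[H]
\caption{The tRABCD-HB method of Ji, Ke and Yin}\label{alg:hb}
\begin{algorithmic}[1]
\REQUIRE $\cA$, $\cB$, the partition $\{\tau_j\}_{j=1}^q$, and $\cX^{(-1)}=\cX^{(0)}$.
\FOR{$k=0,1,2,\dots$}
\STATE Draw $j_k$, form $\cZ_k$ and $\cU_k$ by \eqref{eq:ZU}, and put $\cD_k=\cR^{(k)}-\cR^{(k-1)}$.
\STATE Put $\theta_k=\nF{\cU_k}^2\nF{\cD_k}^2-\ip{\cU_k}{\cD_k}^2$.
\IF{$\theta_k>0$}
\STATE $\alpha_k=\nF{\cZ_k}^2\nF{\cD_k}^2/\theta_k$, \quad $\beta_k=\nF{\cZ_k}^2\ip{\cU_k}{\cD_k}/\theta_k$.
\ELSE
\STATE $\alpha_k=\nF{\cZ_k}^2/\nF{\cU_k}^2$, \quad $\beta_k=0$.
\ENDIF
\STATE Obtain $\cX^{(k+1)}$ from $\cX^{(k)}+\beta_k(\cX^{(k)}-\cX^{(k-1)})$ by adding $\alpha_k\cZ_k$ to the horizontal slices indexed by $\tau_{j_k}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In terms of the errors, the iteration reads
\[
\cE^{(k+1)}=\cE^{(k)}-\alpha_k\cU_k+\beta_k\cD_k,\qquad \cD_k=\cE^{(k)}-\cE^{(k-1)}.
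\]
Let $S_k=\operatorname{span}\{\cU_k,\cD_k\}$. The cosine in \eqref{eq:JKY} is
\begin{equation}\label{eq:gamma}
\gamma_k=\frac{\ip{\tE^{(k+1)}}{\cV_k}}{\nF{\tE^{(k+1)}}\nF{\cV_k}},
\qquad
\cV_k=\ip{\cU_k}{\cD_k}\,\cU_k-\nF{\cU_k}^2\,\cD_k .
\end{equation}
The only property of $\cV_k$ used in the proof is that $\cV_k\in S_k$.

\subsection{Convergence Analysis}

The parameters in \cite{JKY} were designed to minimize the error over $\cE^{(k)}+S_k$. For completeness we check that they do so, also when $\theta_k=0$.

\begin{lemma}\label{lem:min}
The error $\cE^{(k+1)}$ is orthogonal to $S_k$, and so has least norm in $\cE^{(k)}+S_k$.
\end{lemma}

\begin{proof}
We use induction on $k$. Since $\cD_0=\cO$ and $\cD_k\in S_{k-1}$ for $k\ge1$, we have $\ip{\cE^{(k)}}{\cD_k}=0$. If $\theta_k>0$, then \eqref{eq:adj} and the formulas for $\alpha_k,\beta_k$ give
\begin{align*}
\ip{\cE^{(k+1)}}{\cU_k}&=\nF{\cZ_k}^2-\alpha_k\nF{\cU_k}^2+\beta_k\ip{\cU_k}{\cD_k}=0,\\
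\ip{\cE^{(k+1)}}{\cD_k}&=-\alpha_k\ip{\cU_k}{\cD_k}+\beta_k\nF{\cD_k}^2=0.
\end{align*}
If $\theta_k=0$, then either $\cU_k$ spans $S_k$ and $\cE^{(k+1)}=\tE^{(k+1)}\perp\cU_k$, or $\cU_k=\cO$ and $\cE^{(k+1)}=\cE^{(k)}\perp\cD_k$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\bcirc(\cA)$ have full column rank. Then Algorithm~\ref{alg:hb} satisfies \eqref{eq:main} for every $k\ge0$. In particular, if $g_0,\dots,g_k\ge0$ are constants with $g_i\le\gamma_i^2$ almost surely, then
\begin{equation}\label{eq:const}
\EE\nF{\cE^{(k+1)}}^2\le\prod_{i=0}^k\bigl[(1-g_i)\rho\bigr]\;\nF{\cE^{(0)}}^2 .
\end{equation}
The choice $g_0=\dots=g_k=\inf_i\gamma_i^2$ is \eqref{eq:JKY}.
\end{theorem}

\begin{proof}
The points $\tE^{(k+1)}-t\cV_k$ lie in $\cE^{(k)}+S_k$. By Lemma~\ref{lem:min} and \eqref{eq:line},
\begin{equation}\label{eq:key}
\nF{\cE^{(k+1)}}^2\le\min_{t\in\mathbb{R}}\nF{\tE^{(k+1)}-t\cV_k}^2=(1-\gamma_k^2)\nF{\tE^{(k+1)}}^2 .
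\end{equation}
Put $w_k=\prod_{i<k}(1-\gamma_i^2)$, so that $w_0=1$. If some $\gamma_i^2=1$, then \eqref{eq:key} makes all later errors zero, so every zero denominator below has a zero numerator. Since $w_k$ is determined before $j_k$ is drawn, \eqref{eq:key} and Lemma~\ref{lem:base} give
\[
\EE_k\frac{\nF{\cE^{(k+1)}}^2}{w_{k+1}}
\le\frac{\EE_k\nF{\tE^{(k+1)}}^2}{w_k}
\le\rho\,\frac{\nF{\cE^{(k)}}^2}{w_k}.
\]
Taking expectations and iterating proves \eqref{eq:main}. The bound $w_{k+1}\le\prod_{i\le k}(1-g_i)$ then gives \eqref{eq:const}.
\end{proof}

\begin{remark}
The facts in Lemmas~\ref{lem:base} and~\ref{lem:min} are needed in \cite{JKY} as well. The saving lies in \eqref{eq:key}. It replaces their Lemma~3.1, which evaluates $\ip{\tE^{(k+1)}}{\cV_k}$, the identity $\nF{\cV_k}^2=\nF{\cU_k}^2\theta_k$, and the computation of $\cE^{(k+1)}-\tE^{(k+1)}$ and of its norm in their Eqs.~(3.14)--(3.16).

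Nothing is lost, because \eqref{eq:key} is in fact an equality. If $\cV_k=\cO$, then $\theta_k=0$ and $\cE^{(k+1)}=\tE^{(k+1)}$. Otherwise $\cU_k,\cV_k$ form an orthogonal basis of $S_k$. The minimizer on the line is orthogonal to both, and so equals $\cE^{(k+1)}$.
\end{remark}

\begin{remark}\label{rem:adm}
Call step $i$ \emph{admissible} if $\cV_i\ne\cO$ and $\tE^{(i+1)}\ne\cO$. Let $\widehat\Gamma_2^2$ be the infimum of $\gamma_i^2$ over the admissible steps of the run, or $1$ if there are none. Let $N_k$ count the admissible steps among $0,\dots,k$. Then $w_{k+1}\le(1-\widehat\Gamma_2^2)^{N_k}$, with $0^0=1$, and \eqref{eq:main} gives
\begin{equation}\label{eq:adm}
\EE\left[\frac{\nF{\cE^{(k+1)}}^2}{(1-\widehat\Gamma_2^2)^{N_k}}\right]\le\rho^{k+1}\nF{\cE^{(0)}}^2 .
\end{equation}
The proof in \cite{JKY} treats the infimum as a constant and credits its gain to all $k+1$ steps, which turns \eqref{eq:adm} into \eqref{eq:JKY}. However, $\cV_0=\cO$, so $N_k\le k$.

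The one-step contraction claimed there does hold whenever its angle hypothesis does. If $\gamma_k^2\ge\Gamma^2$ for a constant $\Gamma$ and every choice of $j_k$, then \eqref{eq:key} and Lemma~\ref{lem:base} give $\EE_k\nF{\cE^{(k+1)}}^2\le(1-\Gamma^2)\rho\,\nF{\cE^{(k)}}^2$.
\end{remark}

\section{Numerical Examples}\label{sec:ex}

Two examples in exact arithmetic show that \eqref{eq:JKY} fails with $\widehat\Gamma_2$ in place of $\Gamma_2$, even when $\widehat\Gamma_2$ is not random. Thus $N_k$ in \eqref{eq:adm} cannot be replaced by $k+1$. In both, $n_3=p=1$ and $\cX^{(0)}=\cO$, so that $\cA$ is a matrix and the errors are vectors.

\begin{example}
Take $\cA=\operatorname{diag}(1,\sqrt2,\sqrt3)$, $\cB=(3,1,1)^T$ and a single block. The method is deterministic, $\rho=2/3$, and $\cU_k=\operatorname{diag}(1,2,3)\,\cE^{(k)}$. One finds $\alpha_0=7/11$, $\alpha_1=11/21$, $\beta_1=11/49$, and
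\[
\cE^{(0)}=(3,1,1)^T,\qquad
\cE^{(1)}=\tfrac1{11}(12,-3,-10)^T,\qquad
\cE^{(2)}=\tfrac1{11}(1,-3,1)^T .
\]
At step $1$, $\tE^{(2)}=\frac1{330}(206,-13,85)^T$ and $\cV_1$ is a nonzero multiple of $(16,7,5)^T$, so $\gamma_1^2=121/151$.

At step $2$, the plane $S_2$ is spanned by $(1,-6,3)^T$ and $(1,0,-1)^T$, and it contains $\cE^{(2)}$. The nonzero vectors $\tE^{(3)}$ and $\cV_2$ lie in this plane and are orthogonal to $\cU_2$. Hence $\gamma_2^2=1$ and $\cE^{(3)}=\cO$.

No other step is admissible, so $\widehat\Gamma_2^2=121/151\in(0,1)$. The bound fails at $k=0$, since
\[
\nF{\cE^{(1)}}^2=\frac{23}{11}>\frac{220}{151}=(1-\widehat\Gamma_2^2)\,\rho\,\nF{\cE^{(0)}}^2 .
\]
\end{example}

\begin{example}
Take $\cA=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $\cB=(2,1)^T$ and the blocks $\{1\},\{2\}$. At an admissible step, $\tE^{(i+1)}$ and $\cV_i$ are nonzero vectors of $\mathbb{R}^2$ orthogonal to $\cU_i\ne\cO$, so $\gamma_i^2=1$. Hence $\widehat\Gamma_2^2=1$ on every run, and the right-hand side of \eqref{eq:JKY} would be zero.

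With probability $3^{-(k+1)}$, however, $j_0=\dots=j_k=1$, and then $\cE^{(k+1)}=(0,1)^T$. The bound therefore fails for every $k$, and discounting the first step alone does not repair it.
\end{example}

\section{Conclusion}\label{sec:con}

The convergence bound for the tRABCD-HB method follows from the minimal residual property and two uses of the formula for the distance from a point to a line. The line along $\cU_k$ gives the factor $\rho$ in expectation, and the line along $\cV_k$ gives the factor $1-\gamma_k^2$ on every run. The argument covers degenerate steps and random angles. It yields the bound of Ji, Ke and Yin when undefined cosines are set to zero, and the corrected form \eqref{eq:adm} when they are omitted.

\end{document}
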